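# The Price of Reusing Examples

Claude

*Autonomous unpublished manuscript*

### Arbitrary Adaptive Analyses at Polylogarithmic Cost

**Abstract.** Suppose that an analysis is trustworthy when run once on a fresh dataset. We ask how many such datasets are needed to run $k$ analyses, each chosen after seeing the earlier results. For arbitrary analyses the best general bound has been $\tilde O(\sqrt k)$, and the recent optimal mechanism of Gribelyuk et al. applies only to averages. We prove that $O(\log^4 k)$ datasets suffice in the Gaussian location model, in every dimension and with no restriction on the analyses. For independent examples from an arbitrary unknown distribution, we show that adaptivity can be paid for with robustness. If each analysis tolerates $r$ altered examples, a deterministic mechanism needs $\tilde O(1+k/r)$ datasets, which is optimal among deterministic mechanisms up to logarithms. A randomized mechanism needs $\tilde O(1+\sqrt{k/r})$. For stable nonlinear scores, a search of selection capacity $\kappa$ on $n$ examples then incurs error $\tilde O(1/\sqrt n+\kappa/n)$ in place of $\sqrt{\kappa/n}$. The proofs combine reverse hypercontractivity with a hierarchy of Gibbs distributions over whole datasets. The mechanisms are not computationally efficient, and the randomized distribution-free rate remains open for $k\gg r$.

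**Contents.** 1 Introduction · 2 Related work · 3 Studies and their overhead · 4 The soft gap · 5 Reconciling Gibbs panels · 6 The price of reuse · 7 Discussion · Appendices A–D

## 1 Introduction

Take an estimator or a test that works on one freshly drawn dataset, and call such a dataset a *study*. If $k$ such procedures are fixed in advance, $O(\log k)$ studies serve them all: run each procedure on every study and report the median. This guarantee fails when each procedure is chosen in light of earlier results. One can then spend new studies on every procedure, or release a differentially private median and spend $\tilde O(\sqrt k)$ studies in total (Feldman and Steinke, 2017). We call the number of studies spent the *overhead*.

**A running example.** Li and Long (2026) show that a prompt search extracting $\kappa$ nats from $n$ validation examples can bias an average loss by order $\sqrt{\kappa/n}$. They leave open the treatment of retrievers scored on their own pool. Consider a score of that kind. Each example in a bank is classified by a frozen model, using demonstrations retrieved from the rest of the bank, and the error rate is reported. A practitioner revises the recipe, scores it again, and repeats. This score is not an average of independent terms, because every example is both a test case and a possible demonstration. Cross-validation errors, likelihood-ratio tests and fitted coefficients raise the same difficulty. Our question is:

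> *How much more data does an arbitrary analysis need when it is chosen adaptively?*

For averages, the answer was found recently. Gribelyuk et al. (2026) estimate $k$ adaptive means to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2}+\sqrt k/\varepsilon)$ examples, so the overhead is polylogarithmic for $k\le\varepsilon^{-2}$. Their mechanism corrects overfitting by reweighting individual examples, and its analysis uses the linearity of the query in those weights. To our knowledge, no comparable result was available for general analyses.

**Reweighting whole studies.** Every analysis is linear in the law of the study. We therefore resample entire studies from the stored data and reweight those. The quantity to control is the *soft gap*
$$
\mathrm{gap}(H)=\mathbb E_{\text{fresh}}\,H-\log\mathbb E_{\text{resampled}}\,e^{H}.
$$
Reverse hypercontractivity gives it an exponential upper tail that does not depend on the variance of $H$. We can thus add many overfitted analyses into one function $H$ and pay for their selection once.

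**Main results.** Here $\tilde O$ hides logarithms of $k$, of the accuracy and of the confidence. The three statements below are at constant accuracy and confidence unless an error $\varepsilon$ is named.

1. **Gaussian data support exponentially many arbitrary analyses.** If a study is $N(\theta,I_d)$, overhead $O(\log^4k)$ suffices, even for $d=\infty$ (Theorem 6.1). This is an exponential improvement on $\sqrt k$, and $\Omega(\log k)$ is necessary. The bound extends to models close to a Gaussian one in Le Cam distance (Corollary 6.5).

2. **Without distributional assumptions, robustness pays for adaptivity.** For analyses that tolerate $r$ altered examples, the optimal deterministic overhead is $\tilde\Theta(1+k/r)$. Randomization achieves $\tilde O(1+\sqrt{k/r})$ (Theorem 6.2 and Proposition 6.6). Neither bound depends on the size of a study or of the data universe.

3. **Selection capacity costs $\kappa/n$.** Bounded-difference scores of $m$ examples can be estimated to error $\varepsilon$, throughout a search of capacity $\kappa$, from $\tilde O(m+\varepsilon^{-2}+\kappa/\varepsilon)$ examples (Corollary 6.4).

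| Setting | Earlier overhead | This paper | Lower bound |
|---|---|---|---|
| Gaussian, arbitrary analyses | $\tilde O(\sqrt k)$ | $O(\log^4k)$ | $\Omega(\log k)$ |
| Distribution-free, $r$-stable, deterministic | $\tilde O(k)$ | $\tilde O(1+k/r)$ | $\tilde\Omega(1+k/r)$ |
| Distribution-free, $r$-stable, randomized | $\tilde O(\sqrt k)$ | $\tilde O(1+\sqrt{k/r})$ | $\Omega(1+\sqrt k/r)$ |

*Table 1. Overhead, uniformly over the dimension and the study size. The last row is tight up to logarithms when $r\ge k$ or $r$ is polylogarithmic. We do not close the gap in between.*

## 2 Related work

**Adaptive data analysis.** Dwork et al. (2015) and Bassily et al. (2016) obtain validity from differential privacy. The latter answer $k$ bounded-difference queries with $\tilde O(\sqrt k/\varepsilon^2)$ examples. Feldman and Steinke (2017) treat arbitrary estimators with overhead $\tilde O(\sqrt k)$, and Blanc (2023) reaches that rate by subsampling. Our distribution-free lower bounds are short reductions from Steinke and Ullman (2015) and Cohen et al. (2026).

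**Correcting an overfitted sample.** The closest work is Gribelyuk et al. (2026). We take from it the hierarchy of independent blocks, the correction of disagreeing neighbors with a smaller step for the upper block, and the shared potential. Their proof constructs accurate reference weights on individual examples. Ours uses Gibbs distributions over studies and replaces the reference weights by the soft gap, which is what removes the restriction to averages. For distribution-free averages their bound is stronger than ours.

Several other devices are standard. We use exponential weights (Freund and Schapire, 1997) and count sparse logs as the Ladder does (Blum and Hardt, 2015). Our noisy release is subsample-and-aggregate (Nissim et al., 2007), analyzed through Rényi divergence (Bun and Steinke, 2016).

**Selection in the Gaussian model.** Simultaneous inference protects a fixed family of targets (Berk et al., 2013), and conditional inference conditions on a tractable selection event (Fithian et al., 2014). Russo and Zou (2016) answer $k$ adaptive Gaussian queries with squared error inflated by $\sqrt k$. Wang et al. (2016) prove a matching bound for release rules that see only the realized query values. Nissim et al. (2018) prove a related barrier for mechanisms that prevent overfitting. Our mechanism reads the data and allows parts of it to be overfitted, so neither barrier applies.

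**Reverse hypercontractivity.** Lemma 4.2(i) is an endpoint case of Borell's (1982) inequality. Mossel et al. (2013) develop the theory on general spaces, and Liu et al. (2020) use the same endpoint for converse theorems in information theory. Lemma 4.2(ii) is a version for resampling from data, where the underlying distribution is unavailable.

## 3 Studies and their overhead

### 3.1 Analyses and accuracy

A study is a random element $Y\sim P$ of a standard Borel space $\mathcal Y$. An *analysis* is a measurable function $f:\mathcal Y\to[0,1]$, and its value is $Pf=\mathbb E f(Y)$. Examples are the rejection probability of a test, the expected score of a recipe, and a value of the distribution function of an estimator. All strategies below are jointly measurable, and logarithms are natural unless marked.

**Definition 3.1 (Overhead).** A mechanism with *overhead* $c$ holds $c$ independent studies drawn from $P$. In round $t=1,\dots,k$, an analyst submits an analysis $f_t$ and receives an answer $a_t$. The analyst may know $P$, and may use private coins and all earlier answers. The mechanism is *$(\alpha,\beta)$-accurate* if, for every allowed $P$ and analyst,
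$$
\Pr\bigl(|a_t-Pf_t|\le\alpha\text{ for all }t\le k\bigr)\ge1-\beta .
$$

Throughout, $\alpha,\beta\in(0,1/2]$ and $\Lambda=\log(k/(\alpha\beta))$.

**Definition 3.2 (Capacity).** An analyst has *capacity* $\kappa$ if, for each value of its coins, at most $e^\kappa$ sequences $(f_1,\dots,f_k)$ arise as the answers vary.

This is the finite-menu charge of Li and Long (2026). A search with $R$ rounds, each passing on only the winner among $M$ candidates, has capacity $R\log M$. If answers in $[0,1]$ are rounded to multiples of $\alpha$, every analyst has capacity at most
$$
\kappa_0=k\log(2+1/\alpha).
$$

### 3.2 Two models

**Assumption 3.3.** One of the following holds.

(a) *Gaussian model.* $P=N(\theta,I_d)$, where $\theta$ is unknown and $d\in\mathbb N\cup\{\infty\}$. Every analysis is allowed.

(b) *Distribution-free model.* $P=P_1\otimes\dots\otimes P_m$, where the $P_i$ are unknown laws on a finite or countable set. The allowed analyses are *$r$-stable* for a given $r\ge1$: replacing one of the $m$ examples changes $f$ by at most $1/r$.

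Case (a) includes any known nonsingular covariance in finite dimension, by whitening. In case (b), an example may itself be a block of dependent observations. Stability will also cover discontinuous procedures that tolerate $r$ altered examples (Corollary 6.3).

## 4 The soft gap

### 4.1 Panels

A *panel* $W$ is a group of $b\ge2$ studies. It carries a *resampling law* $U_W$ on $\mathcal Y$.

- In model (a), $U_W=N(\bar Y,(1-1/b)I_d)$, where $\bar Y$ is the mean of the panel.
- In model (b), $U_W=\hat P_1\otimes\dots\otimes\hat P_m$, where $\hat P_i$ is the empirical law of the $i$-th examples of the $b$ studies.

In both cases $\mathbb E\,U_W=P$.

**Definition 4.1 (Soft gap and strength).** For bounded measurable $H:\mathcal Y\to\mathbb R$, let
$$
\mathrm{gap}_W(H)=PH-\log U_We^{H}.
$$
A panel has *strength* $\lambda$ on a class of functions if $\mathbb E\,e^{\lambda\,\mathrm{gap}_W(H)}\le1$ for each fixed $H$ in the class.

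By Jensen's inequality, strength $\lambda$ implies every smaller positive strength.

### 4.2 Concentration for a fixed function

**Lemma 4.2 (Panel strength).**

(i) In model (a), a panel has strength $b-1$ on all bounded measurable functions.

(ii) In model (b) with $b$ even, a panel has strength $b/20$ on all functions that change by at most $1$ when one example is replaced.

**Where the square root goes.** If $H$ is selected from $e^\kappa$ candidates, a union bound gives $\mathrm{gap}_W(H)\lesssim\kappa/\lambda$. Taking $H=\eta f$ and optimizing over $\eta$ recovers the familiar error $\sqrt{\kappa/\lambda}$ for a single analysis. Our mechanism instead lets $H$ accumulate every analysis on which the panel has been contradicted. The same budget $\kappa/\lambda$ then limits the *number* of contradictions.

**Why model (b) needs stability.** A panel of arbitrary data can miss a region of positive probability. If $H$ is very large there, so is the soft gap. Stability limits the effect of such a region. A Gaussian resampling law in finite dimension has full support, and needs no such condition.

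## 5 Reconciling Gibbs panels

### 5.1 The mechanism

Fix an integer $L\ge1$ and set
$$
B=2^{L-1},\qquad \gamma=\frac{\alpha}{2(L+1)},\qquad \delta=\frac{\beta}{L+3},\qquad \ell=\log\frac{4k}{\delta},\qquad \sigma=\frac{\alpha}{\sqrt{8\ell}} .
$$

Divide the studies into disjoint panels, arranged in levels $0,\dots,L$. Level $0$ has $g$ panels, and each level $j\ge1$ has one panel $W_j$. Level $j$ stores a function $H_j$ and predicts by the Gibbs average
$$
p_j(f)=\frac{U_{W_j}(fe^{H_j})}{U_{W_j}e^{H_j}} .
$$
At level $0$, this expression is averaged over the $g$ panels, which share $H_0$. *Link $j$* joins levels $j$ and $j+1$. It is *violated* on $f$ if $|p_{j+1}(f)-p_j(f)|>\gamma$.

**Algorithm 1 (Gibbs reconciliation).** Start with $H_0=\dots=H_L=0$ and $N=0$. On receiving $f$:

1. If no link is violated on $f$, go to step 3.
2. Let $j$ be the lowest violated link and $s=\operatorname{sign}(p_{j+1}(f)-p_j(f))$. *Correct* this link:
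$$
H_j\leftarrow H_j+s\gamma f,\qquad H_{j+1}\leftarrow H_{j+1}-\tfrac12s\gamma f,\qquad N\leftarrow N+2^j .
$$
If $N\ge B$, halt and declare failure. Otherwise return to step 1.
3. Release an answer by one of two rules, fixed in advance.
   - *Rounded release* (with $g=1$): the multiple of $\alpha$ nearest to $p_0(f)$.
   - *Noisy release*: $p_0(f)+\sigma\xi$, with a fresh $\xi\sim N(0,1)$.

With rounded release the mechanism is deterministic.

### 5.2 Accuracy after reconciliation

**Theorem 5.1 (Reconciliation).** Suppose that each panel has strength $\lambda$ on all linear combinations of allowed analyses whose coefficients have absolute sum at most $\gamma B$. For rounded release, let $\kappa$ be the analyst's capacity. For noisy release, let $\kappa=k/(g\sigma)^2$. If
$$
\lambda\ge\frac{2}{\gamma^2}\Bigl(8\ell+\frac\kappa B\Bigr),\tag{1}
$$
then with probability at least $1-\beta$, Algorithm 1 does not halt and every answer is within $\alpha$ of its value.

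*Proof idea.* The updates keep $\sum_j2^jH_j$ equal to zero, so the unknown $P$ cancels from the weighted sum of the soft gaps. A correction at link $j$ raises this sum by at least $\frac34\gamma^22^j$.

On the other hand, an upper panel affects the analyst only through the rounds and signs of the corrections just below it. Its soft gap is therefore controlled by the lengths of two short logs. Only level $0$ pays $\kappa$.

Comparing the two bounds gives $N<B$. The top link is then never corrected, so the top panel is accurate, and every level agrees with it. Appendix C gives the full proof.

## 6 The price of reuse

### 6.1 Overhead in the two models

**Theorem 6.1 (Gaussian reuse).** In model (a), a deterministic mechanism is $(\alpha,\beta)$-accurate for $k$ arbitrary adaptive analyses with overhead
$$
c=O(\Lambda^4/\alpha^2).
$$

One observation from $N(\theta,I/c)$ can be split into $c$ independent studies by adding centered Gaussian noise. Thus, at constant accuracy, a single Gaussian dataset answers $k$ adaptive questions about arbitrary procedures run at a noise level $O(\log^2k)$ times its own. The earlier factor was $\tilde O(k^{1/4})$.

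**Theorem 6.2 (Distribution-free reuse).** In model (b), there are $(\alpha,\beta)$-accurate mechanisms with the following overheads.

(i) A deterministic mechanism, for analysts of capacity $\kappa$:
$$
c=O\Bigl(\frac{\Lambda^4}{\alpha^2}+\frac{\Lambda^3\kappa}{\alpha r}\Bigr).
$$
Taking $\kappa=\kappa_0$ covers every analyst.

(ii) A randomized mechanism, for every analyst:
$$
c=O\Bigl(\frac{\Lambda^4}{\alpha^2}+\frac{\Lambda^3}{\alpha^{5/2}}\sqrt{\frac kr}\Bigr).
$$

All implied constants are absolute.

### 6.2 Estimators, tests and scores

A *procedure* is a measurable map $\phi:\mathcal Y\to\{1,\dots,M\}$, such as an estimator on a grid or a test. Call an interval $I\subseteq\{1,\dots,M\}$ *typical* for $\phi$ if the following holds with probability at least $3/4$ over $Y\sim P$:

- in the Gaussian model, $\phi(Y)\in I$;
- in the distribution-free model, $\phi(Y')\in I$ for every $Y'$ that differs from $Y$ in at most $r$ examples.

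**Corollary 6.3 (Arbitrary procedures).** One can answer $k$ adaptively chosen procedures so that, with probability at least $1-\beta$, each answer lies in every typical interval of its procedure. The overhead is that of Theorem 6.1 or 6.2 for $k\lceil\log_2M\rceil$ analyses, an unrestricted analyst and $\alpha=1/5$.

No continuity of $\phi$ is required. For Gaussian tests of level at most $1/4$, the guarantee says that with probability $1-\beta$ no true null is rejected, and every test with fresh-data power at least $3/4$ rejects.

**Corollary 6.4 (Stable scores).** Let each score map $m$ i.i.d. examples to $[0,1]$ and change by at most $1/m$ when one is replaced. Let $\varepsilon\in(0,1/2]$ and $\bar m=m+\varepsilon^{-2}$. With probability at least $1-\beta$, the expectations of $k$ adaptive scores can all be estimated within $\varepsilon$ from $n$ examples, where

(i) $n=\tilde O(\bar m+\kappa/\varepsilon)$ for a search of capacity $\kappa$;

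(ii) $n=\tilde O(\bar m+\sqrt{k\bar m/\varepsilon})$ for an unrestricted analyst.

For $m\le\varepsilon^{-2}$, part (ii) gives $\tilde O(\varepsilon^{-2}+\sqrt k\,\varepsilon^{-3/2})$, against $\tilde O(\sqrt k\,\varepsilon^{-2})$ in Bassily et al. (2016). Their result also covers scores of the entire sample ($m=n$), which ours does not.

**The running example.** Suppose that the retriever returns the top matches under a fixed pairwise similarity, and that in every bank each example is retrieved for at most $h$ others. Replacing an example changes at most $2h+1$ of the leave-one-out losses, so Corollary 6.4 applies after rescaling. Once $n$ exceeds $m$ by a polylogarithmic factor, $R$ rounds of choosing among $M$ recipes yield estimates of every recipe's expected error within
$$
\tilde O\Bigl(h\Bigl(\frac1{\sqrt n}+\frac{R\log M}{n}\Bigr)\Bigr).
$$
This is consistent with the sharp bound of Li and Long (2026), which concerns the uncorrected empirical score.

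**Corollary 6.5 (Nearly Gaussian models).** Let $(P_\vartheta)$ be a model and let $G_\vartheta=N(\theta(\vartheta),I_d)$. Suppose that two Markov kernels, not depending on $\vartheta$, map $P_\vartheta$ to $G_\vartheta$ and $G_\vartheta$ to $P_\vartheta$, each up to total variation $\zeta$. Then the overhead $c$ of Theorem 6.1 gives $(\alpha+\zeta,\beta+c\zeta)$-accuracy for arbitrary analyses under $(P_\vartheta)$.

For example, consider $m$ draws from a density on $[0,1]$ in a Hölder ball of exponent above $1/2$, with densities uniformly bounded away from zero. Such kernels exist with $\zeta\to0$ as $m\to\infty$ (Nussbaum, 1996).

### 6.3 How far the bounds can be improved

**Proposition 6.6 (Lower bounds).**

(i) In model (a) with $d\ge k\ge2$ and $\alpha\le1/10$, every $(\alpha,1/2)$-accurate mechanism has overhead $\Omega(\alpha^{-2}\log k)$.

(ii) In model (b) with $m\ge r$, a sufficiently large finite universe, and sufficiently small constants $\alpha,\beta$, every accurate mechanism has overhead $\Omega(\sqrt k/r)$. Every accurate deterministic mechanism has overhead $\tilde\Omega(k/r)$.

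So Theorem 6.1 is optimal up to the power of the logarithm. At constant accuracy, Theorem 6.2(i) is optimal up to logarithms among deterministic mechanisms. Taking $r=1$ shows that polylogarithmic overhead is impossible if both the distribution and the analyses are unrestricted.

## 7 Discussion

**What the $\sqrt k$ barrier measures.** The barrier for arbitrary estimators does not come from nonlinearity, high dimension, or an analyst who knows the truth. Theorem 6.1 allows all three. In our proof the only obstacle is that stored data may miss part of the distribution. Gaussian resampling fills in what is missing, and stability makes it matter less.

**Capacity as a budget for corrections.** Selection capacity bounds the bias of a reported score. It also bounds the number of corrections needed to remove that bias, and each level of the hierarchy halves the bound on that number.

**Open directions.** Three questions remain.

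1. Is the randomized distribution-free overhead $\tilde\Theta(1+\sqrt k/r)$? We could not decide this. A Gibbs prediction can depend strongly on one example even when every analysis is stable, so the privacy argument for averages does not carry over.
2. Can Theorem 6.1 be achieved in polynomial time with black-box access to the analyses? We evaluate Gibbs averages exactly, and even approximating them may take exponential time.
3. What is the correct power of $\log k$ in the Gaussian model?

# Appendix

**Organization.** Appendix A states the outside results that we use. Appendix B proves the strength bounds, Appendix C proves Theorem 5.1, and Appendix D derives the results of Section 6.

## A Preliminaries

The first three facts can be found in Boucheron et al. (2013).

**Fact A.1 (Gibbs variational principle).** For bounded $G$ and probability measures $\mu,\nu$, we have $\log\mu e^G\ge\nu G-\mathrm{KL}(\nu\|\mu)$. Equality holds when $d\nu\propto e^G\,d\mu$.

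**Fact A.2 (Hoeffding's lemma).** If $f$ takes values in $[0,1]$, then $\log\nu e^{\eta f}\le\eta\,\nu f+\eta^2/8$ for every probability measure $\nu$ and real $\eta$.

**Fact A.3 (Bounded differences).** A function of $m$ independent variables that changes by at most $1/m$ in each variable has variance at most $1/(4m)$.

**Fact A.4 (Talagrand, 1996).** Let $\mu=N(\theta,I_d/b)$ with $d<\infty$. For every $\nu$ there is a coupling of $X\sim\mu$ and $X'\sim\nu$ with $\mathbb E\|X-X'\|^2\le(2/b)\,\mathrm{KL}(\nu\|\mu)$.

The last fact is used only for Proposition 6.6(ii). A *statistical query* asks for the mean of a $[0,1]$-valued function of one example.

**Fact A.5.** For sufficiently small absolute constants $\alpha,\beta$, suppose that a mechanism holding $n$ i.i.d. examples is $(\alpha,\beta)$-accurate for $k$ adaptive statistical queries over a sufficiently large finite universe. Then $k=O(n^2)$ (Steinke and Ullman, 2015). If the mechanism is deterministic, then $k=\tilde O(n)$ (Cohen et al., 2026). Neither result restricts the mechanism's computation.

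## B The soft gap

### B.1 Proof of Lemma 4.2(i)

*Step 1 (finite dimension).* The panel mean has law $\mu=N(\theta,I_d/b)$. Write $U_x=N(x,(1-1/b)I_d)$ and $G(x)=PH-\log U_xe^H$, and set $\lambda=b-1$. Let $d\nu\propto e^{\lambda G}d\mu$, and couple $X\sim\mu$ with $X'\sim\nu$ as in Fact A.4. By Fact A.1,
$$
\log U_{X'}e^H\ge U_XH-\mathrm{KL}(U_X\|U_{X'})=U_XH-\frac{\|X-X'\|^2}{2(1-1/b)} .
$$
Take expectations and use $\mathbb E\,U_XH=PH$. This gives $\nu G\le\mathrm{KL}(\nu\|\mu)/(b-1)$. The equality case of Fact A.1 now yields
$$
\log\mu e^{\lambda G}=\lambda\,\nu G-\mathrm{KL}(\nu\|\mu)\le0 .
$$

*Step 2 (infinite dimension).* Let $H^{(d)}$ be the conditional expectation of $H$ under $P$ given the first $d$ coordinates. These functions are uniformly bounded, have mean $PH$, and converge to $H$ in $L^1(P)$. Since $\mathbb E\,U_W=P$,
$$
\mathbb E\bigl|U_We^{H^{(d)}}-U_We^H\bigr|\le P\bigl|e^{H^{(d)}}-e^H\bigr|\longrightarrow0 .
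$$
Apply Step 1 to $H^{(d)}$ and pass to the limit by bounded convergence. ∎

### B.2 Proof of Lemma 4.2(ii)

*Step 1 (two draws).* Let $h$ be a function of one example with $\sup h-\inf h\le1$ and $P_ih=0$. Then $|h|\le1$. Put $v=P_ih^2$, let $h_1,h_2$ be its values at two independent draws, and set
$$
Z=\log\frac{e^{h_1}+e^{h_2}}2=\frac{h_1+h_2}2+\log\cosh\frac{h_1-h_2}2 .
$$
For $|x|\le1/2$ we have $\log\cosh x\ge\log(1+x^2/2)\ge2x^2/5$. Hence $\mathbb EZ\ge v/5$. Since $Z$ lies between $h_1$ and $h_2$, we also have $|Z|\le1$ and $\mathbb EZ^2\le2v$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$
\mathbb E\,e^{-Z/10}\le1-\frac v{50}+\frac{2v}{100}=1 .
$$

*Step 2 (one coordinate).* Split the $b$ draws into $b/2$ pairs. By concavity of the logarithm, $\log\hat P_ie^h$ is at least the average of the corresponding $b/2$ independent copies of $Z$. With $\lambda=b/20$, Step 1 gives
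$$
\mathbb E\exp\bigl\{\lambda\bigl(P_ih-\log\hat P_ie^h\bigr)\bigr\}\le1 .\tag{2}
$$
Adding a constant to $h$ changes nothing here, so (2) does not require centering.

*Step 3 (all coordinates).* For $0\le i\le m$, define
$$
h^{(i)}(y_1,\dots,y_i)=\log\int e^H\,d\hat P_{i+1}\cdots d\hat P_m,\qquad F_i=\int h^{(i)}\,dP_1\cdots dP_i .
$$
Each $h^{(i)}$ changes by at most $1$ in each argument, and $F_m-F_0=\mathrm{gap}_W(H)$. Moreover,
$$
F_i-F_{i-1}=\int\Bigl[P_i\,h^{(i)}(y,\cdot)-\log\hat P_i\,e^{h^{(i)}(y,\cdot)}\Bigr]\,d(P_1\otimes\dots\otimes P_{i-1})(y).
$$
Given $\hat P_{i+1},\dots,\hat P_m$, the function $h^{(i)}$ is fixed and $\hat P_i$ has its original law. Jensen's inequality in $y$, followed by (2), gives
$$
\mathbb E\bigl[e^{\lambda(F_i-F_{i-1})}\bigm|\hat P_{i+1},\dots,\hat P_m\bigr]\le1 .
$$
The increment $F_i-F_{i-1}$ does not depend on $\hat P_1,\dots,\hat P_{i-1}$. Integrating out $\hat P_1,\hat P_2,\dots,\hat P_m$ in this order proves $\mathbb E\,e^{\lambda(F_m-F_0)}\le1$. ∎

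## C Reconciling Gibbs panels

This appendix proves Theorem 5.1. Fix the analyst's coins, and draw the noises $\xi_1,\dots,\xi_k$ in advance. Write $\mathrm{gap}_j$ for the soft gap of level $j$, averaged over its panels when $j=0$.

Let $N_j$ be the number of corrections at link $j$ when the run ends, whether or not it halts, and put $N_L=0$. Then $N=\sum_j2^jN_j$. A run makes at most $B$ corrections, since each adds at least $1$ to $N$.

### C.1 Corrections raise the soft gaps

**Lemma C.1.** At the end of every run,
$$
\Psi:=\sum_{j=0}^L2^j\,\mathrm{gap}_j(H_j)\ge\tfrac34\gamma^2N .
$$

*Proof.* Each correction preserves $\sum_j2^jH_j=0$. Hence
$$
\Psi=-\sum_j2^j\log U_{W_j}e^{H_j},
$$
with the term $j=0$ averaged over panels. Initially $\Psi=0$.

Consider a correction at link $j$ with sign $s$, and apply Fact A.2 under the current Gibbs laws. The logarithm at level $j$ increases by at most $s\gamma p_j(f)+\gamma^2/8$. The one at level $j+1$ increases by at most $-s\gamma p_{j+1}(f)/2+\gamma^2/32$. So $\Psi$ increases by at least
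$$
2^j\Bigl(\gamma\,|p_{j+1}(f)-p_j(f)|-\tfrac3{16}\gamma^2\Bigr)\ge\tfrac34\gamma^2\,2^j .
$$
Summing over the corrections proves the claim. ∎

### C.2 Replaying the lower levels

A *log* is a finite sequence of pairs $(t,s)\in[k]\times\{\pm1\}$. The log of a link lists the rounds and signs of its corrections, in order. Give a log $\mathsf a$ the weight
$$
w(\mathsf a)=\tfrac12(4k)^{-|\mathsf a|}.
$$
There are $(2k)^q$ logs of length $q$, so the weights sum to $1$.

For $1\le i\le L$ and any log $\mathsf a$, the *$(i,\mathsf a)$-replay* runs the analyst against levels $0,\dots,i-1$ alone. In round $t$ it acts as follows.

1. Correct the lowest violated link among $0,\dots,i-2$, and repeat until none is violated.
2. If the next unread entry of $\mathsf a$ has the form $(t,s)$, read it, add $s\gamma f_t$ to $H_{i-1}$, and return to step 1.
3. Otherwise release the answer as in Algorithm 1, using $\xi_t$ if the release is noisy.

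After $B$ updates in total, the replay makes no more and only releases answers. It therefore always produces $k$ analyses $f_1^{i,\mathsf a},\dots,f_k^{i,\mathsf a}$. For fixed $\mathsf a$, these are independent of $W_i$.

**Lemma C.2.** If link $i-1$ has log $\mathsf a$ in the real run, then $f_t=f_t^{i,\mathsf a}$ in every round that the real run begins.

*Proof.* The real run corrects link $i-1$, or releases an answer, only when no lower link is violated. Its corrections at links $i$ and above do not change levels $0,\dots,i-1$. So in each completed round, those levels undergo the same updates in the same order as in the replay. Fewer than $B$ corrections have occurred by the end of such a round, so the replay's cap is inactive. The released answers agree, and hence so do the next analyses. The claim follows by induction on $t$. ∎

### C.3 The exposure of level zero

For a log $\mathsf a$, put
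$$
H_0^{\mathsf a}=\gamma\sum_{(t,s)\in\mathsf a}s\,f_t^{1,\mathsf a}.
$$

**Lemma C.3.** For each fixed log with $|\mathsf a|\le B$,
$$
\mathbb E\exp\bigl\{\tfrac\lambda2\,\mathrm{gap}_0(H_0^{\mathsf a})\bigr\}\le e^{\kappa/2}.
$$

*Proof. Rounded release.* The function $H_0^{\mathsf a}$ belongs to a fixed family of at most $e^\kappa$ functions, on each of which the panel has strength $\lambda$. Summing over this family gives $\mathbb E\,e^{\lambda\,\mathrm{gap}_0(H_0^{\mathsf a})}\le e^\kappa$. Jensen's inequality gives the claim.

*Noisy release.* Call the panels of level $0$ $V_1,\dots,V_g$. In the $(1,\mathsf a)$-replay, both $f_t$ and the function stored at level $0$ in round $t$ are determined by the earlier answers. Therefore
$$
a_t=\frac1g\sum_{u=1}^g\pi_t(a_1,\dots,a_{t-1};V_u)+\sigma\xi_t
$$
for fixed functions $\pi_t$ with values in $[0,1]$.

Fix $u$. Define a second joint law of panels and answers, with expectation $\bar{\mathbb E}$, by omitting the $u$-th summand in every round. Under this law the answers are independent of $V_u$, and so is $H_0^{\mathsf a}$. Hence
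$$
\bar{\mathbb E}\,e^{\lambda\,\mathrm{gap}_{V_u}(H_0^{\mathsf a})}\le1 .
$$

Let $D$ be the density of the replay's law with respect to this second law. In each round, the two conditional means differ by at most $1/g$. For the $N(0,\sigma^2)$ density $\varphi_\sigma$,
$$
\int\frac{\varphi_\sigma(a-x)^2}{\varphi_\sigma(a-x')}\,da=e^{(x-x')^2/\sigma^2}.
$$
Integrating from the last round to the first gives $\bar{\mathbb E}D^2\le e^{k/(g\sigma)^2}=e^\kappa$. By Cauchy–Schwarz,
$$
\mathbb E\,e^{\frac\lambda2\mathrm{gap}_{V_u}(H_0^{\mathsf a})}=\bar{\mathbb E}\Bigl[D\,e^{\frac\lambda2\mathrm{gap}_{V_u}(H_0^{\mathsf a})}\Bigr]\le e^{\kappa/2}.
$$
Finally, $\mathrm{gap}_0$ is the average of these $g$ gaps, and the exponential is convex. ∎

### C.4 Proof of Theorem 5.1

*Step 1 (level zero).* Apply Markov's inequality to Lemma C.3, with failure probability $\delta w(\mathsf a)$ for the log $\mathsf a$, and take a union bound. By Lemma C.2, the final $H_0$ equals $H_0^{\mathsf a}$ for the real log of link $0$. So with probability at least $1-\delta$,
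$$
\lambda\,\mathrm{gap}_0(H_0)\le\kappa+2\log\frac2\delta+2N_0\log(4k)\le\kappa+2\ell(N_0+1).\tag{3}
$$

*Step 2 (upper levels).* Fix $1\le i\le L$. For logs with $|\mathsf a|+|\mathsf b|\le B$, put
$$
H_i^{\mathsf a,\mathsf b}=\gamma\sum_{(t,s)\in\mathsf b}s\,f_t^{i,\mathsf a}-\frac\gamma2\sum_{(t,s)\in\mathsf a}s\,f_t^{i,\mathsf a}.
$$
This function is independent of $W_i$, and its coefficients have absolute sum at most $\gamma B$. By the strength assumption and Markov's inequality,
$$
\lambda\,\mathrm{gap}_i(H_i^{\mathsf a,\mathsf b})\le\log\frac1{\delta\,w(\mathsf a)w(\mathsf b)}
$$
holds for all such pairs at once, with probability at least $1-\delta$.

By Lemma C.2, the final $H_i$ is obtained by taking $\mathsf a$ and $\mathsf b$ to be the real logs of links $i-1$ and $i$, with $\mathsf b$ empty if $i=L$. Hence
$$
\lambda\,\mathrm{gap}_i(H_i)\le\ell\,(N_{i-1}+N_i+1).\tag{4}
$$

*Step 3 (the run does not halt).* Suppose that (3) holds and that (4) holds for every $i$. We have
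$$
\sum_{i=1}^L2^iN_{i-1}=2N,\qquad\sum_{i=1}^L2^iN_i=N-N_0,\qquad\sum_{i=1}^L2^i=4B-2 .
$$
Add (3) and the inequalities (4) with weights $2^i$, and use Lemma C.1:
$$
\tfrac34\gamma^2\lambda N\le\lambda\Psi\le\kappa+\ell(3N+N_0+4B)\le\kappa+4\ell(N+B).
$$
If $N\ge B$, the right side is at most $(\kappa/B+8\ell)N$. By (1) this is at most $\frac12\gamma^2\lambda N$, a contradiction. So $N<B$, and the run does not halt.

One correction at link $L-1$ would add $B$ to $N$. That link therefore has the empty log, and $H_L=0$ throughout.

*Step 4 (the top panel).* The $k$ analyses of the $(L,\varnothing)$-replay are independent of $W_L$. With probability at least $1-\delta$, each such analysis $f$ and both signs $s$ satisfy
$$
\mathrm{gap}_L(s\gamma f)\le\frac{\log(2k/\delta)}\lambda\le\frac{\gamma^2}{16},
$$
where the last step uses (1). By Fact A.2, the left side is at least $s\gamma(Pf-U_{W_L}f)-\gamma^2/8$. Thus $|Pf-U_{W_L}f|\le\gamma$.

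By Step 3 and Lemma C.2, these are the real analyses. Since $H_L=0$, we get $|p_L(f_t)-Pf_t|\le\gamma$ in every round.

*Step 5 (the answers).* No link is violated when an answer is released. Therefore
$$
|p_0(f_t)-Pf_t|\le(L+1)\gamma=\alpha/2 .
$$
Rounding adds at most $\alpha/2$. With noisy release, all $k$ noise terms are at most $\alpha/2$ in absolute value, except with probability $2ke^{-\ell}\le\delta$.

The failure probabilities in Steps 1, 2, 4 and 5 sum to at most $(L+3)\delta=\beta$. ∎

## D The price of reuse

### D.1 Overhead bounds

*Proof of Theorem 6.1.* Use rounded release, so that every analyst has capacity at most $\kappa_0$. Choose $L$ with $\kappa_0\le B<2\kappa_0$. Then $L$ and $\ell$ are $O(\Lambda)$, and (1) holds with $\lambda=\lceil18\ell/\gamma^2\rceil=O(\Lambda^3/\alpha^2)$. By Lemma 4.2(i), it suffices to use $L+1$ panels of $\lambda+1$ studies each. ∎

*Proof of Theorem 6.2.* In (i) we use rounded release, so we may assume $\kappa\le\kappa_0$. We may also assume $r\le k/\alpha$. Indeed, lowering $r$ only enlarges the class of analyses, and at $r=k/\alpha$ both claimed bounds are already $O(\Lambda^4/\alpha^2)$.

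Choose $L$ with $r/\alpha\le B<2r/\alpha$, so that $L,\ell=O(\Lambda)$. Since $\gamma\le\alpha/4$, we have $\gamma B\le r$. Every linear combination in Theorem 5.1 therefore changes by at most $1$ when one example is replaced. By Lemma 4.2(ii), panels of $20\lceil\lambda\rceil$ studies have the required strength.

(i) Condition (1) holds with $\lambda=O\bigl(\Lambda^2\alpha^{-2}(\Lambda+\alpha\kappa/r)\bigr)$, and there are $L+1$ panels.

(ii) Use noisy release with $g=\lceil\sqrt{8k/(\alpha r)}\,\rceil$. Then
$$
\kappa=\frac{8k\ell}{g^2\alpha^2}\le\frac{r\ell}\alpha\le B\ell .
$$
So (1) holds with $\lambda=18\ell/\gamma^2=O(\Lambda^3/\alpha^2)$, and there are $L+g$ panels. ∎

### D.2 Estimators, tests and scores

*Proof of Corollary 6.3.* For $1\le v<M$, let $E_v=\{y:\phi(y)\le v\}$. In the Gaussian model take $f_v=\mathbf 1_{E_v}$. In the distribution-free model take
$$
f_v(y)=\max\{0,\,1-d_H(y,E_v)/r\},
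$$
where $d_H$ is Hamming distance and $d_H(y,\varnothing)=\infty$. This function is $r$-stable. In both models, a typical interval $I$ satisfies
$$
Pf_v\le\tfrac14\quad\text{for }v<\min I,\qquad Pf_v\ge\tfrac34\quad\text{for }v\ge\max I .
$$

Call $v$ *high* if its answer is at least $1/2$, and *low* otherwise. Declare $0$ low and $M$ high. With at most $\lceil\log_2M\rceil$ analyses, binary search finds a high $v$ such that $v-1$ is low. Output this $v$.

If all answers are accurate to $1/5$, then $v\ge\min I$ and $v-1<\max I$. Hence $v\in I$ for every typical $I$. ∎

*Proof of Corollary 6.4.*

*Step 1 (a concentrated score).* Let $m'=m\lceil16/(m\varepsilon^2)\rceil=O(\bar m)$, and regard $m'$ examples as one study. Given a score with mean $\mu$, let $\bar\phi$ be its average over the $m'/m$ disjoint groups in a study. Then $\bar\phi$ has mean $\mu$ and changes by at most $1/m'$ per example. Fact A.3 gives $P|\bar\phi-\mu|\le\varepsilon/8$.

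*Step 2 (thresholds).* Let $\chi$ denote clipping to $[0,1]$. For $v\in\frac\varepsilon2\mathbb Z\cap[-\varepsilon/2,1+\varepsilon]$, put
$$
f_v=\chi\Bigl(\frac12+\frac{v-\bar\phi}{\varepsilon}\Bigr).
$$
This is $r$-stable with $r=\varepsilon m'\ge1$. An answer accurate to $1/8$ is within $1/4$ of $\chi(\frac12+(v-\mu)/\varepsilon)$. So an answer of at least $1/2$ implies $v\ge\mu-\varepsilon/4$, and a smaller answer implies $v<\mu+\varepsilon/4$.

The lowest grid point has an answer below $1/2$ and the highest has one above. Any adjacent pair at which the answers cross $1/2$ upward locates $\mu$ within $\varepsilon$.

*Step 3 (counting).* For (i), submit the whole grid for each score. This uses $O(k/\varepsilon)$ analyses and does not increase the capacity. For (ii), use binary search, with $O(k\log(1/\varepsilon))$ analyses. Apply Theorem 6.2 with $\alpha=1/8$ and multiply the overhead by $m'$. ∎

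*Proof of Corollary 6.5.* Apply the first kernel independently to the $c$ stored studies. The result is within total variation $c\zeta$ of $c$ Gaussian studies. Replace each analysis $f$ by $\tilde f(y)=\int f\,dK(\cdot\mid y)$, where $K$ is the second kernel, and run the mechanism of Theorem 6.1.

The change in the law of the stored studies increases the failure probability by at most $c\zeta$. The error increases by at most $|G_\vartheta\tilde f-P_\vartheta f|\le\zeta$. ∎

### D.3 Lower bounds

*Proof of Proposition 6.6.* (i) Let $\theta_1,\dots,\theta_k$ be independent and uniform on $\{\pm5\alpha\}$, and set the other coordinates to zero. Let $f_t(y)=\mathbf 1\{y_t>0\}$. Writing $\Phi$ for the normal distribution function, we have $Pf_t=\Phi(\theta_t)$ and $\Phi(5\alpha)-1/2>\alpha$. Accurate answers therefore reveal all $k$ signs.

From $c$ studies, the largest probability of guessing all the signs is $\bigl(1-\Phi(-5\alpha\sqrt c)\bigr)^k$. For this to be at least $1/2$, we need $\Phi(-5\alpha\sqrt c)\le(\log2)/k$. This forces $c=\Omega(\alpha^{-2}\log k)$.

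(ii) Let the first $\lceil r\rceil$ examples of a study be i.i.d. from an unknown law, and let the rest be constant. The average of a statistical query over those examples is an $r$-stable analysis whose value is the mean of the query. A mechanism with overhead $c$ thus answers $k$ adaptive statistical queries from $c\lceil r\rceil$ examples. The reduction uses no randomness, so Fact A.5 gives both claims. ∎
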